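# A Short Proof of Convergence for Distributed Learning of Generalized Linear Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Ye, Amini and Zhou (2022) for DARLS, a method that learns a causal graph from data split among several machines. The theorem says that each iteration shrinks the distance to the pooled-data estimate by a factor $O(\log(n)/\sqrt m)$, with $n$ observations in total and at least $m$ per machine. We give a short, self-contained proof whose only probabilistic tool is the scalar Bernstein inequality on one finite net. Measuring the two arguments of the Hessian in different norms recovers the full dependence on the dimension, without symmetrization, the Ledoux–Talagrand theorem or matrix concentration. We obtain the statement as printed, with constants depending on the model, as well as a sharper bound with explicit absolute constants. For absolute constants the printed statement needs two corrections, and we show by counterexamples that neither can be dropped.

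## 1 Introduction

A causal network on $X_1,\dots,X_p$ consists of a directed acyclic graph (DAG) and a conditional law for each variable given its parents. Suppose these laws are generalized linear models and an ordering of the variables is fixed. Penalized likelihood estimation is then a convex problem. The DARLS method of Ye, Amini and Zhou (2022), hereafter YAZ, searches over orderings and solves each convex problem without pooling the data. It uses the DANE iteration (Shamir et al. 2014; see also Jordan et al. 2019). The main result of YAZ, their Theorem 1, says that this iteration contracts toward the pooled solution at an explicit rate.

Results of this kind usually come from dividing a uniform bound on the difference of Hessians by a lower bound on the curvature (Fan et al. 2019). The difficulty lies in the uniform bound. Covering arguments (Zhang and Xiao 2015; Mei et al. 2018) are elementary, but the usual one loses the square root of the dimension. Here it would give $p^2$ where the theorem has $p^{3/2}$. Hendrikx et al. (2020) avoid this loss by combining McDiarmid's inequality, symmetrization and the Sudakov–Fernique inequality, and Even and Massoulié (2021) use chaining. YAZ use the Ledoux–Talagrand contraction theorem, followed by a general convergence theorem for DANE. Our description of their proof relies on the outline in their Section 4.1, not on their supplement.

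In this paper, we show that a single net is enough. In the Hessian form $w^\top Hv$, we measure the old error $v$ in the Euclidean norm and the new error $w$ in the norm given by the second-moment matrix $\Sigma$ of the data. The summands then have variance of order $p$ instead of $p^2$, which pays for the union bound. The change of norm is free, because the curvature of the loss is bounded below in the same norm. One lemma supplies both the Hessian bound and the curvature bound, and one inequality for the local objective finishes the proof.

The ingredients are known, and our contribution is their asymmetric combination. Hendrikx et al. (2020, Theorem 2) use a multiplicative Bernstein bound for quadratic losses. Even and Massoulié (2021) treat the Hessian form as a product of three Lipschitz factors and use coverings adapted to $\Sigma$. Norms adapted to the curvature are standard in M-estimation (Ostrovskii and Bach 2021), and Deng et al. (2026) use them for DAG models. Our deterministic step is the usual localization by convexity, applied to the comparison of Hessians found in Fan et al. (2019).

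Sections 2 and 3 recall the model and the iteration. Section 4 states the results, and Section 5 closes with a discussion. Proofs are given in the supplementary material below, where Sections S1–S3 contain the whole proof of the main theorem.

## 2 Generalized linear DAG models

Write $x=[1,x^1,\dots,x^p]\in\mathbb R^{p+1}$ for an observation, with superscripts indexing the variables. A parameter is a matrix $\beta\in\mathbb R^{(p+1)\times p}$ with columns $\beta_j$ and rows numbered $0,\dots,p$. For a permutation $\pi$ of $[p]$, let $\mathcal D(\pi)$ be the linear space of matrices with $\beta_{ij}=0$ unless $i=0$ or $i$ precedes $j$ in $\pi$. Put $\Omega=\bigcup_\pi\mathcal D(\pi)$.

In the *generalized linear DAG* (GLDAG) with parameter $\beta\in\Omega$, the law of $X_j$ given its parents is
$$
e^{ty-b(t)}\,\nu(dy)\quad\text{at } t=\beta_j^\top x,\qquad\text{where } b(t)=\log\int e^{ty}\,\nu(dy).
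$$
Throughout, $x_1,\dots,x_n$ are i.i.d. from such a model and $|x_h^j|\le T$ almost surely. We set
$$
\Sigma=\mathbb E[x_hx_h^\top],\qquad \sigma=\lambda_{\min}(\Sigma).
$$
The constant coordinate gives $\sigma\le1$. We assume $\sigma>0$, as condition (2) below requires. Then $\nu$ is a finite measure on $[-T,T]$ and is not a point mass. Hence $b$ is smooth and $b''>0$ on all of $\mathbb R$.

## 3 Distributed DAG learning

The sample is divided among $K$ machines by a fixed partition of $[n]$ into nonempty sets $\mathcal I_1,\dots,\mathcal I_K$. Let $n_k=|\mathcal I_k|$ and $m=\min_kn_k$. The local and pooled losses are
$$
\ell_k(\beta)=\frac1{n_k}\sum_{h\in\mathcal I_k}\sum_{j=1}^p\big[b(\beta_j^\top x_h)-x_h^j\,\beta_j^\top x_h\big],\qquad \ell=\sum_k\frac{n_k}n\,\ell_k .
$$
Let $\rho$ be any convex regularizer (proper and lower semicontinuous), such as the group Lasso. The target $\widehat\beta_\pi$ is any minimizer of $\ell+\rho$ over $\mathcal D(\pi)$.

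Put $h_k=\ell_k-\ell$. One iteration replaces $\beta$ by $\Phi_\pi(\beta)$, where
$$
\varphi_{k,\pi}(\beta)=\operatorname*{argmin}_{\xi\in\mathcal D(\pi)}\big[\ell_k(\xi)+\rho(\xi)-\langle\nabla h_k(\beta),\xi\rangle\big],\qquad \Phi_\pi=\sum_k\frac{n_k}n\,\varphi_{k,\pi}.\tag{1}
$$
The iterates lie in $\mathcal D(\pi)$. Existence and uniqueness of the minimizers in (1) are part of what we prove. We write $\mathbb B_F(\beta,r)$ for the closed Frobenius ball with center $\beta$ and radius $r$.

## 4 Theoretical guarantees

### 4.1 Distributed estimate convergence

We use the notation of YAZ. Fix $\theta\in\Omega$ and $r>0$, and put
$$
R_1^*=\max_j\|\theta_j\|_1,\qquad r_p=2r\sqrt p,\qquad J=\{t:|t|\le T(r_p+R_1^*)\},\qquad \underline b_p=\inf_Jb''.
$$
Let $\overline b_p$ be a Lipschitz constant of $b''$ on $[-Tr_p,Tr_p]$. With $\psi(s)=\max\{s,\sqrt s\}$, define
$$
\zeta_n=T^3\,\frac{\psi\big(\overline b_p(r+R_1^*/\sqrt p)\big)+b''(0)}{\underline b_p\,\sigma}\cdot\frac{p^{3/2}\log(np)}{\sqrt m}.
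$$
If no minimizer $\widehat\beta_\pi$ exists, we read $\|\widehat\beta_\pi-\theta\|_F$ as $+\infty$.

**Theorem 1.** *Let $np\ge3$.*

*(a) There are constants $C_1,C>0$, depending only on $b,T,p,r,R_1^*$, with the following property. If*
$$
C_1T^2\sqrt{p^2\log(np)/m}\le\sigma,\tag{2}
$$
*then, with probability at least $1-(np)^{-5}-\mathbb P(\|\widehat\beta_\pi-\theta\|_F>r)$, every $\beta\in\mathbb B_F(\widehat\beta_\pi,r)$ satisfies*
$$
\|\Phi_\pi(\beta)-\widehat\beta_\pi\|_F\le C\zeta_n\,\|\beta-\widehat\beta_\pi\|_F.\tag{3}
$$

*(b) Let $T\ge1$, and suppose that $\overline b_p$ is a Lipschitz constant of $b''$ on $J$. Take $C_1=40$ and $C=320$. If (2) holds, then, with the same probability bound, (3) holds for every $\beta\in\mathcal D(\pi)$ within distance $r/\max\{1,C\zeta_n\}$ of $\widehat\beta_\pi$.*

YAZ do not say what their constants may depend on, so we treat both readings. Part (a) is their Theorem 1 as printed, with $c_1=5$ and without their assumption $np\ge K+1$.

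Part (b) has absolute constants, so it establishes the dependence of $\zeta_n$ on every parameter. There, $T\ge1$ says that $T$ also bounds the constant coordinate of $x_h$, and $\beta$ ranges over the space in which the algorithm runs (see also Remark S1). When $C\zeta_n<1$, the radius is the full $r$, and the iterates converge geometrically from every starting point in that ball.

Part (b) makes two corrections to the printed statement. The Lipschitz bound is imposed on $J$, the interval already used for $\underline b_p$. The radius is reduced when $C\zeta_n>1$, a regime in which (3) asserts no contraction. Section 4.3 shows that the statement with absolute constants is false without either correction.

### 4.2 A sharper contraction bound

Both parts of Theorem 1 follow by substitution from the next result. For $A>0$, let $\mathcal U_A$ be the convex set $\{\xi\in\mathbb R^{(p+1)\times p}:\max_j\|\xi_j\|_1\le A\}$.

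**Proposition 1.** *Let $T\ge1$ and $np\ge3$. Suppose that on $[-TA,TA]$ the function $b''$ is $\overline b$-Lipschitz and at least $\underline b>0$. Put*
$$
B=b''(0)+\overline b\,TA,\qquad \varepsilon=10\,T(p+1)\sqrt{\frac{\log(np)}{\sigma m}},\qquad \gamma=\frac{8B\varepsilon}{\underline b},
$$
*and assume $\varepsilon\le1/2$. With probability at least $1-(np)^{-5}$, the following holds simultaneously for all $\pi,\rho,\widehat\beta_\pi$ and $r>0$ such that $\mathbb B_F(\widehat\beta_\pi,r)\cap\mathcal D(\pi)\subset\mathcal U_A$.*

*For every $k$ and every $\beta\in\mathcal U_A$ with $\gamma\|\beta-\widehat\beta_\pi\|_F<r$, the minimizer in (1) exists, is unique, and satisfies*
$$
\|\varphi_{k,\pi}(\beta)-\widehat\beta_\pi\|_F\le\gamma\,\|\beta-\widehat\beta_\pi\|_F .
$$
*The same bound therefore holds for the average $\Phi_\pi(\beta)$.*

In the setting of Theorem 1(b), this improves $C\zeta_n$ by a factor $\sqrt\sigma/(T\sqrt{\log(np)})$. The condition $\varepsilon\le1/2$ asks for $m$ of order $T^2p^2\log(np)/\sigma$, while (2) asks for $T^4p^2\log(np)/\sigma^2$.

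### 4.3 Necessity of the corrections

**Proposition 2.** *Fix any $C_1,C>0$. There are two sequences of GLDAG problems, indexed by $m\to\infty$, with $T=1$, $\rho=0$ and $\theta$ the true parameter. In both, (2) eventually holds and $\mathbb P(\|\widehat\beta_\pi-\theta\|_F>r)\to0$. Moreover, with probability tending to one:*

*(a) In the first, the model is logistic, so $b''$ is Lipschitz on $\mathbb R$, but $\Phi_\pi$ is unbounded on $\mathbb B_F(\widehat\beta_\pi,r)\cap\mathcal D(\pi)$.*

*(b) In the second, $\overline b_p$ is the Lipschitz constant of $b''$ on $[-Tr_p,Tr_p]$ and $\zeta_n\to0$, but (3) fails at points of $\mathcal D(\pi)$ arbitrarily close to $\widehat\beta_\pi$.*

The model changes with $m$ in these examples, so they are consistent with Theorem 1(a). They play no part in the proof of Theorem 1.

## 5 Discussion

The proof of Proposition 1 uses only that the vectors $x_h$ are i.i.d. and bounded, so the dependence among their coordinates causes no difficulty. Its event does not involve $\pi$ or $\rho$. It therefore also covers orderings and penalties chosen from the data, as they are in DARLS.

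YAZ leave multi-logit and other vector-valued nodes open, because their argument would need a multivariate contraction theorem. The present proof covers these models with only a change of notation (Remark S2). It does not address their other question, concerning unbounded data.

---

# Supplementary material

We use two textbook facts.

- **Nets** (Wainwright 2019, Lemma 5.7). For $0<\delta\le1$, the unit ball of any norm on $\mathbb R^N$ contains a $\delta$-net, in that norm, with at most $(3/\delta)^N$ points.
- **Bernstein's inequality** (Vershynin 2018, Theorem 2.8.4). Let $\overline Y$ be the mean of $N$ i.i.d. centered variables, each bounded in absolute value by $M$ and with variance at most $s^2$. Then $\mathbb P(|\overline Y|>t)\le2\exp\{-Nt^2/(2s^2+2Mt/3)\}$ for all $t>0$.

Write $q=p+1$, $L=\log(np)>1$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. For a matrix $W$, put $\|W\|_\Sigma^2=\sum_j\|W_j\|_\Sigma^2$, so that $\|W\|_\Sigma\ge\sqrt\sigma\,\|W\|_F$.

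## S1 A concentration lemma

**Lemma S1.** *In the setting of Proposition 1, let $g:[-TA,TA]\to[-1,1]$ be $(TA)^{-1}$-Lipschitz. Fix $k$ and put*
$$
\Delta_k(u)=\frac1{n_k}\sum_{h\in\mathcal I_k}g(u^\top x_h)\,x_hx_h^\top-\mathbb E\big[g(u^\top x)\,xx^\top\big].
$$
*With probability at least $1-2(np)^{-8}$,*
$$
|w^\top\Delta_k(u)v|\le\varepsilon\sqrt\sigma\,\|v\|_2\,\|w\|_\Sigma\qquad\text{for all }u,v,w\in\mathbb R^q\text{ with }\|u\|_1\le A.\tag{S1}
$$

*Proof.* Let $\kappa=qT^2/\sigma$, so that $\varepsilon^2=100\kappa qL/m$. For $z=(u,v,w)\in\mathbb R^{3q}$, define
$$
\|z\|=\max\{\|u\|_1/A,\ \sqrt\sigma\|v\|_2,\ \|w\|_\Sigma\},\qquad f_z(x)=g(u^\top x)\,(v^\top x)\,(w^\top x).
$$
Then $Z(z):=w^\top\Delta_k(u)v$ is the centered sample mean of $f_z$. By homogeneity in $v$ and $w$, it suffices to show that $|Z|\le\varepsilon$ on the unit ball of $\|\cdot\|$.

We have $|u^\top x|\le T\|u\|_1$, $\|x\|_2\le\sqrt{\kappa\sigma}$ and $\sqrt\sigma\|w\|_2\le\|w\|_\Sigma$. So on the unit ball the three factors of $f_z(x)$ are bounded by $1,\sqrt\kappa,\sqrt\kappa$, and they are Lipschitz in $z$ with these same constants. Hence
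$$
|f_z|\le\kappa,\qquad |f_z-f_{z'}|\le3\kappa\|z-z'\|,\qquad \mathbb Ef_z^2\le\kappa\,\mathbb E(w^\top x)^2\le\kappa.\tag{S2}
$$
The last bound, which has $\kappa$ in place of $\kappa^2$, is the reason for the choice of norm.

Take a $(1/m)$-net of the unit ball with at most $(3m)^{3q}\le(np)^{6q}$ points. At each of them, apply Bernstein's inequality with $M=2\kappa$, $s^2=\kappa$ and $t=\varepsilon/2\le1/4$:
$$
\mathbb P\big(|Z(z)|>\varepsilon/2\big)\le2\exp\Big(-\frac{m\varepsilon^2}{10\kappa}\Big)=2(np)^{-10q}.
$$
Thus $|Z|\le\varepsilon/2$ on the whole net, except with probability at most $2(np)^{-4q}\le2(np)^{-8}$. By (S2), moving from any point of the ball to a nearest net point changes $Z$ by at most $6\kappa/m\le\varepsilon^2\le\varepsilon/2$. ∎

## S2 Proof of Proposition 1

Apply Lemma S1 on each machine to $g=1$ and to $g=b''/B$. The second choice is admissible by the definition of $B$. Since $K\le n$, all $2K$ conclusions hold except with probability at most $4K(np)^{-8}\le(np)^{-5}$. The rest of the proof is deterministic.

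The Hessian of $\ell_k$ at $\xi$ is block diagonal, with blocks $n_k^{-1}\sum_{h\in\mathcal I_k}b''(\xi_j^\top x_h)x_hx_h^\top$. For all $\xi\in\mathcal U_A$ and all matrices $V,W$, we claim that
$$
\nabla^2\ell_k(\xi)[W,W]\ge\tfrac12\,\underline b\,\|W\|_\Sigma^2,\tag{S3}
$$
$$
\big|\nabla^2h_k(\xi)[V,W]\big|\le2B\varepsilon\sqrt\sigma\,\|V\|_F\|W\|_\Sigma.\tag{S4}
$$
For (S3), take $g=1$ and $v=w$ in (S1) to get $n_k^{-1}\sum_{h\in\mathcal I_k}(w^\top x_h)^2\ge(1-\varepsilon)\|w\|_\Sigma^2$, and use $b''\ge\underline b$. For (S4), take $g=b''/B$. The expectations cancel, so the $j$th block of $\nabla^2h_k(\xi)$ equals $B\big[\Delta_k(\xi_j)-\sum_l\frac{n_l}n\Delta_l(\xi_j)\big]$. Apply (S1) and sum over $j$ by Cauchy–Schwarz.

Write $\widehat\beta=\widehat\beta_\pi$ and $V=\beta-\widehat\beta$. For $W\in\mathcal D(\pi)$, let $G(W)$ be the objective in (1) at $\widehat\beta+W$, minus its value at $\widehat\beta$. Since $\ell_k=\ell+h_k$,
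$$
\begin{aligned}
G(W)={}&\big[\ell_k(\widehat\beta+W)-\ell_k(\widehat\beta)-\langle\nabla\ell_k(\widehat\beta),W\rangle\big]\\
&+\big[\langle\nabla\ell(\widehat\beta),W\rangle+\rho(\widehat\beta+W)-\rho(\widehat\beta)\big]\\
&-\langle\nabla h_k(\beta)-\nabla h_k(\widehat\beta),W\rangle .
\end{aligned}
$$
Let $\|W\|_F\le r$, so that the segments from $\widehat\beta$ to $\widehat\beta+W$ and to $\beta$ lie in $\mathcal U_A$. The first bracket is at least $\underline b\|W\|_\Sigma^2/4$, by Taylor's theorem and (S3). The second is nonnegative, by the first-order optimality of $\widehat\beta$. The last term is bounded by integrating (S4) from $\widehat\beta$ to $\beta$. Therefore
$$
G(W)\ge\frac{\underline b}4\|W\|_\Sigma^2-2B\varepsilon\sqrt\sigma\,\|V\|_F\|W\|_\Sigma\ge\frac{\underline b\sqrt\sigma}4\,\|W\|_\Sigma\,\big(\|W\|_F-\gamma\|V\|_F\big).
$$
So $G(W)>0$ when $\gamma\|V\|_F<\|W\|_F\le r$, and in particular when $\|W\|_F=r$. As $G$ is convex and $G(0)=0$, it is also positive when $\|W\|_F>r$. Being lower semicontinuous, $G$ attains its minimum, and does so only in the ball $\|W\|_F\le\gamma\|V\|_F$. By (S3) it is strictly convex there, so the minimizer is unique. ∎

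## S3 Proof of Theorem 1

In each part we intersect the event of Proposition 1 with the event $\|\widehat\beta_\pi-\theta\|_F\le r$.

*Part (b).* Take $A=r_p+R_1^*$, $\underline b=\underline b_p$ and $\overline b=\overline b_p$. Let $\xi\in\mathbb B_F(\widehat\beta_\pi,r)\cap\mathcal D(\pi)$. Each column $\xi_j-\theta_j$ has Euclidean norm at most $2r$. It has at most $p$ nonzero entries, because $\xi_{jj}=\theta_{jj}=0$. Hence $\xi\in\mathcal U_A$.

Since $q\le2p$ and $\sigma\le1\le T$,
$$
\varepsilon\le20\,Tp\sqrt{\frac L{\sigma m}}\le\frac{20\,T^2p}\sigma\sqrt{\frac Lm}.\tag{S5}
$$
So (2) with $C_1=40$ gives $\varepsilon\le1/2$. Next, $\psi(s)\ge s$ gives
$$
B\le2T\sqrt p\,\big[b''(0)+\psi\big(\overline b_p(r+R_1^*/\sqrt p)\big)\big].
$$
With the first bound in (S5), this yields
$$
\gamma\le320\,\frac{\sqrt\sigma}{T\sqrt L}\,\zeta_n<320\,\zeta_n .
$$
Every $\beta$ allowed in (b) thus lies in $\mathcal U_A$ and has $\gamma\|\beta-\widehat\beta_\pi\|_F<r$. Proposition 1 gives (3).

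*Part (a).* Use Proposition 1 with $T'=\max\{T,1\}$ in place of $T$ and with $A=R_1^*+2r\sqrt{p+1}$. Now the whole ball $\mathbb B_F(\widehat\beta_\pi,r)$ lies in $\mathcal U_A$. Take $\underline b=\min b''>0$ and $\overline b=\max|b'''|$ over $[-T'A,T'A]$. By (S5),
$$
\gamma\le\frac{C_0\,p}\sigma\sqrt{\frac Lm},\qquad C_0:=160\,T'^2B/\underline b,
$$
and $C_0$ depends only on $b,T,p,r,R_1^*$. Choose $C_1=2C_0/T^2$ and $C=C_0/T^3$. Then (2) gives $\varepsilon\le\gamma\le1/2$, so Proposition 1 applies to every $\beta$ in the ball. Finally, $b''(0)\ge\underline b_p$ gives $C\zeta_n\ge C_0\,p^{3/2}L/(\sigma\sqrt m)\ge\gamma$. ∎

**Remark S1** (starting points outside $\mathcal D(\pi)$). The bound (S3) is used only at points of $\mathbb B_F(\widehat\beta_\pi,r)\cap\mathcal D(\pi)$. So if $\overline b_p$ is a Lipschitz constant on $2J$, we may double $A$ in the proof of (b) and keep $\underline b_p$. Part (b) then holds with $C=640$ and without the requirement $\beta\in\mathcal D(\pi)$.

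**Remark S2** (vector-valued nodes). Let node $j$ take values in $[-T,T]^{d_j}$ and have its own log-partition function $b_j$. Put $q=1+\sum_jd_j$ and $d_*=\max_jd_j$. Columns become blocks $u,v,w\in\mathbb R^{q\times d_j}$. Read $\|u\|_1$ as the sum of the Euclidean norms of the rows, $\|v\|_2$ as the Frobenius norm, and $\|w\|_\Sigma^2$ as $\mathbb E\|w^\top x\|_2^2$.

Assume that on the Euclidean ball of radius $TA$, each $\nabla^2b_j$ is at least $\underline bI$ and is $\overline b$-Lipschitz in operator norm. Put $B=\max_j\|\nabla^2b_j(0)\|_{\rm op}+\overline bTA$. For $g=I$ or $g=\nabla^2b_j/B$, the three factors of $f_z=\langle w^\top x,\,g(u^\top x)\,v^\top x\rangle$ obey the same bounds as before, so (S2) holds. The net now lies in dimension at most $3qd_*$, and the lemma is applied $2pK\le2np$ times. Proposition 1 therefore holds, with the same probability, for $\varepsilon=10\,Tq\sqrt{d_*L/(\sigma m)}$.

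## S4 Proof of Proposition 2

In both examples $\pi$ is the identity and every machine holds $m$ observations. Statements about the sample hold with probability tending to one. Implied constants are absolute.

*Part (a).* Take $b(t)=\log(1+e^t)$, $p=K=2$ and $r=\log m$. Let the only nonzero entry of $\theta$ be $\theta_{12}=-\frac34\log m$. The affinely independent outcomes $(0,0),(0,1),(1,0)$ each have probability at least $1/4$. Hence $\sigma\gtrsim1$, and (2) eventually holds.

The losses separate in the coordinates $\beta_{01}$, $\beta_{02}$ and $\eta=\beta_{02}+\beta_{12}$. Let $a_k$ be the fraction of observations on machine $k$ with $X_1=1$, and let $s_k$ be the fraction of those with $X_2=1$. Let $a$ and $\widehat s$ be the pooled versions. The part of $\ell_k$ involving $\eta$ is $a_k[b(\eta)-s_k\eta]$.

In these coordinates, $\widehat\beta_\pi$ consists of three empirical logits. The expected count of the outcome $(1,1)$ has order $m^{1/4}$, so $m^{3/4}\widehat s\to1$ and $\|\widehat\beta_\pi-\theta\|_F\to0$ in probability. By the central limit theorem, $|a_1-a_2|\ge2m^{-2/3}$. Label the machines so that $a_1<a_2$. Then $a/a_1-1\ge m^{-2/3}$.

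Start at $\widehat\beta_\pi$ and increase $\beta_{12}$ until $s=b'(\eta)$ has risen from $\widehat s$ to $1/2$. This segment has length $\frac34\log m+o_P(1)<r$. The update $\eta_k^+$ on machine $k$ solves
$$
b'(\eta_k^+)=\widehat s+(1-a/a_k)(s-\widehat s).
$$
For $k=2$, the right side stays in $[\widehat s,1/2]$. For $k=1$, it decreases from $\widehat s$ to a negative value, since $m^{-2/3}\gg m^{-3/4}$. As it approaches zero, $\eta_1^+\to-\infty$ while $\eta_2^+$ stays bounded. Thus $\Phi_\pi$ is unbounded on the segment.

*Part (b).* Take $p=3$, $K=m^{16}$, $r=\delta=m^{-4}$ and $\tau=\log(1/\delta)$. Let $\nu$ put masses $\delta,1,\delta$ on $-1,0,1$. Choose $\theta$ so that the natural parameters of $X_1,X_2,X_3$ are
$$
\tau,\qquad \tau(3X_1-1)/2,\qquad \tau X_2 .
$$
Then $R_1^*=2\tau$ and $\mathbb P(X_2=-1)\sim m^{-2}/2$. The affinely independent outcomes $(0,0,0)$, $(1,0,0)$, $(1,1,0)$, $(1,1,1)$ have limiting probabilities $\frac12,\frac14,\frac18,\frac18$. Hence $\sigma\gtrsim1$, and (2) eventually holds. By a union bound every machine sees all four outcomes, so every local Hessian is positive definite.

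With $y=2\delta\cosh t$, direct differentiation gives
$$
b''(t)=\frac{y+4\delta^2}{(1+y)^2},\qquad b'''(t)=\frac{1-y-8\delta^2}{(1+y)^3}\,2\delta\sinh t .
$$
On $J$ we have $2\delta\le y\lesssim1/\delta$, so $\underline b_p\gtrsim\delta$. Also $b''(0)\le2\delta$, and $\overline b_p\lesssim\delta^2$ because $r_p=2\sqrt3\,\delta$. It follows that $\zeta_n\lesssim(\log m)^{3/2}/\sqrt m\to0$.

On $\mathbb B_F(\theta,r)\cap\mathcal D(\pi)$, the Hessian of $\ell$ is $\gtrsim\delta I$. The gradient of $\ell$ along $\mathcal D(\pi)$ at the true parameter $\theta$ is $O_P(n^{-1/2})=o_P(\delta^2)$, since $n=m^{17}$. So $\ell>\ell(\theta)$ on the boundary of this ball, and by convexity $\widehat\beta_\pi$ exists and lies inside it.

Let $H_k$ and $H$ be the Hessians of $\ell_k$ and $\ell$ at $\widehat\beta_\pi$ in the coordinates $(\beta_{03},\beta_{13},\beta_{23})$. Each $\varphi_{k,\pi}$ fixes $\widehat\beta_\pi$ and acts separately on each column. By the implicit function theorem, the corresponding block of the derivative of $\Phi_\pi$ at $\widehat\beta_\pi$ is
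$$
I-SH,\qquad S=\frac1K\sum_kH_k^{-1}.
$$

Take $w=(1,0,-1)^\top$. Then $w^\top H_kw$ is the average, over machine $k$, of $b''(\tau X_2+O(\delta))\,(1-X_2)^2$. This quantity is zero when $X_2=1$, of order $\delta$ when $X_2=0$, and of order one when $X_2=-1$. The number of observations with $X_2=-1$ is $(1+o_P(1))\,m^{15}/2$, which is less than $K/2$. Hence $w^\top Hw\gtrsim m^{-2}$, while $w^\top H_kw\lesssim m^{-4}$ on at least half of the machines.

The matrix $SH$ is similar to $H^{1/2}SH^{1/2}$. The Rayleigh quotient at $H^{1/2}w$ and the Cauchy–Schwarz inequality give
$$
\lambda_{\max}(SH)\ge\frac{w^\top HSHw}{w^\top Hw}\ge\frac1K\sum_k\frac{w^\top Hw}{w^\top H_kw}\gtrsim m^2 .
$$
As $\beta\to\widehat\beta_\pi$ along a corresponding eigenvector, the ratio $\|\Phi_\pi(\beta)-\widehat\beta_\pi\|_F/\|\beta-\widehat\beta_\pi\|_F$ tends to $\lambda_{\max}(SH)-1\gtrsim m^2$. This exceeds $C\zeta_n$ for large $m$, so (3) fails. ∎
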